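\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{conjecture}[lemma]{Conjecture}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathsf A}
\newcommand{\sD}{\mathsf D}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\far}{\phi^{\rm far}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
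\DeclareMathOperator{\cl}{cl}
\newcommand{\step}[1]{\medskip\noindent\emph{Step #1.}}

\title{Random sets of uniqueness and maximum likelihood estimation\\ for binary models of high order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bogdan, Bosy and Skalski left open the sharp threshold of the uniform sample size for the existence of the maximum likelihood estimator in the exponential family spanned by products of at most $q$ Rademacher functions on $\{-1,+1\}^k$. We determine it for $q=\lfloor\rho k\rfloor$ and every $0<\rho<1$, and throughout the window $q=k/2+O(\sqrt k)$. One formula, given by the Donoho--Tanner curve, covers all these cases. For $\rho<1/2$ a model of dimension $D$ needs $(1+o(1))D/(2\log(2^k/D))$ observations. Below the threshold the model reproduces the empirical distribution arbitrarily well.
\end{abstract}

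\noindent{\small\textbf{Key words:} maximum likelihood, discrete exponential family, set of uniqueness, sharp threshold.\\
\textbf{Mathematics Subject Classification (2020):} 62F10, 62H17, 52B12, 60B20.}

\section{Introduction}

A log-linear model with all interactions up to order $q$ is the standard description of $k$ dependent binary variables. When the data are sparse, its Maximum Likelihood Estimator (MLE) need not exist. Existence is governed by the faces of a polytope \cite{BN,FR}, but these faces are too complicated to list. It is therefore hard to say how many observations the model needs.

Bogdan, Bosy and Skalski \cite{BBS} approached this question through sets of uniqueness. For uniform iid samples they found the sharp thresholds for $q=1$ and $q=k$, and the order of magnitude $k2^k$ when $k-q$ is fixed. They left the sharp threshold for general $q$ open. With the same question in view, Skalski and Stroi\'nski \cite{SS} built small sets of uniqueness out of the levels of the cube.

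In this paper we find the sharp threshold when $q$ is proportional to $k$. It coincides with the threshold predicted for a random model of the same dimension.

Section~\ref{sec:main} contains the results and their relation to earlier work. Section~\ref{sec:tools} collects the tools common to all ranges of $q$, and Section~\ref{sec:proofs} gives the proofs.

\subsection{Discrete exponential families}
Let $\X=\{-1,+1\}^k$ and $K=2^k$. For $L\subset\{1,\dots,k\}$ let $w_L(x)=\prod_{i\in L}x_i$. For $q<k$ put
\[
\B=\B^k_q=\operatorname{Lin}\{w_L:|L|\le q\},\qquad D=\dim\B=\sum_{j\le q}\binom kj,\qquad \delta=D/K .
\]
The family $e(\B)$ consists of the distributions on $\X$ proportional to $e^\varphi$, $\varphi\in\B$. Let $\B_+$ be the cone of non-negative functions in $\B$. A set $U\subset\X$ is \emph{of uniqueness} (for $\B_+$) if no non-zero member of $\B_+$ vanishes on it.

\begin{theorem}[{\cite[Theorem 2.2]{BBS}}]\label{thm:BBS}
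A sample has an MLE in $e(\B)$ exactly when its range is a set of uniqueness.
\end{theorem}

We will also need the strongest way in which uniqueness can fail.

\begin{definition}
A set $U\subset\X$ is exposed if it is the zero set of some $\varphi\in\B_+$ and every real function on $U$ extends to a member of $\B$.
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If some $h\in\B^\perp$ is positive outside $U$, then $U$ is of uniqueness.
\item Subsets of exposed sets are exposed, and no exposed set is of uniqueness.
\item If the range of a sample is exposed, then its empirical distribution is a limit of members of $e(\B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $\varphi\in\B_+$ vanishes on $U$, then $\langle\varphi,h\rangle=0$ forces $\varphi=0$.
(2) Let $\varphi$ expose $U\supset U'$, and let $r\in\B$ equal $\one_{U\setminus U'}$ on $U$. For large $s$ the function $s\varphi+r$ exposes $U'$. Also $|U|\le D<K$, so $\varphi\ne0$.
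(3) Let $r\in\B$ extend the logarithm of the empirical frequencies, and let $s\to\infty$ in $e^{r-s\varphi}$.
\end{proof}

\subsection{Notation}
A set is \emph{$p$-random} if it contains each point of $\X$ independently with probability $p$. We write \emph{whp} for ``with probability tending to $1$ as $k\to\infty$''. Positive constants $c,C$ may change from line to line and do not depend on $k$. The Hamming distance is $\dist$, and $o$ is a fixed point of $\X$. The variable $G$ is standard Gaussian, with distribution function $\Phi$.

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|Z\|_{L^m}=(\E\|Z\|^m)^{1/m}$. A matrix $M$ has rows $M_x$ and submatrices $M_{YZ}$. The entrywise product is $\circ$. We use $\one_Y$ both for the indicator of $Y$ and for multiplication by it.

\section{Random sets of uniqueness}\label{sec:main}
\subsection{Motivation and earlier work}
For $0<p<1$ let
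\begin{equation}\label{eq:Psi}
\Psi(p)=\min_{\tau\ge0}\bigl\{p(1+\tau^2)+(1-p)\,\E(G-\tau)_+^2\bigr\}.
\end{equation}
The minimizer satisfies
\begin{equation}\label{eq:tau}
p\tau=(1-p)\,\E(G-\tau)_+ .
\end{equation}
The function $\Psi$ is an increasing bijection of $(0,1)$ with $\Psi(p)>p$. Moreover, $\Psi(p)\sim2p\log(1/p)$ as $p\to0$, and $1-\Psi(p)\sim(1-p)/2$ as $p\to1$. If a simplex with $K$ vertices is projected onto a \emph{uniformly random} subspace of dimension $\delta K$, then a typical set of $pK$ vertices spans a face when $\Psi(p)<\delta$, and does not when $\Psi(p)>\delta$. This is the transition of Vershik and Sporyshev \cite{VS} and of Donoho and Tanner \cite{DT}; see \cite{ALMT} for formulas of type \eqref{eq:Psi}. Cand\`es and Sur \cite{CS} found a related transition for the logistic MLE with Gaussian covariates.

Monajemi et al.\ \cite{MJGD} observed the Donoho--Tanner transition numerically for several deterministic matrices. Dudeja, Sen and Lu \cite{DSL} proved universality of regularized regression for randomly signed matrices with column correlations at most $K^{-1/2+o(1)}$. Gorini et al.\ \cite{GJKP} treat first-order methods on deterministic matrices. The recent preprint \cite{Proj} gives a criterion for the Gaussian transition of basis pursuit and applies it, among others, to specially ordered Walsh rows. For $\B^k_q$ itself, Anthony \cite{An} recently located the degree needed to represent \emph{random signs} on the whole cube.

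Our question has no random signs, and it asks for a function satisfying all $2^k$ constraints exactly. The design is also strongly correlated. For $q\sim\rho k$ with $\rho<1/2$, the vectors $(w_L(x))_{|L|\le q}$ of two adjacent points have correlation tending to $1-2\rho$, and $\delta$ is exponentially small.

\subsection{The thresholds}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $q=q(k)<k$, fix $0<\eps<1$, and let $U$ be $p$-random.
\begin{enumerate}
\item Let $q/k\to\rho\in(0,\frac12)$ and $p_*=\delta/(2\log(1/\delta))$. Then whp $U$ is exposed if $p\le(1-\eps)p_*$, and of uniqueness if $p\ge(1+\eps)p_*$.
\item Let $(2q-k)/\sqrt k\to t\in\R$ and $p_*=\Psi^{-1}(\Phi(t))$. Then whp $U$ is exposed if $p\le p_*-\eps$, and of uniqueness if $p\ge p_*+\eps$.
\item Let $q/k\to\rho\in(\frac12,1]$. Then whp $U$ is exposed if $1-p\ge(1-\delta)^{1-\eps}$, and of uniqueness if $1-p\le(1-\delta)^{1+\eps}$.
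\end{enumerate}
\end{theorem}

Let $X_1,X_2,\dots$ be independent and uniform on $\X$. Let $\nu$ be the least $n$ for which $X_1,\dots,X_n$ has an MLE in $e(\B)$.

\begin{corollary}\label{cor:main}
In all three cases of Theorem~\ref{thm:main}, $\nu/n_*\to1$ in probability, where
\[
n_*=-K\log\bigl(1-\Psi^{-1}(D/K)\bigr).
\]
In particular, $\nu\sim D/(2\log(K/D))$ in case (1) and $\nu\sim K\log(K/(K-D))$ in case (3). For $n\le(1-\eps)n_*$, whp the empirical distribution of $X_1,\dots,X_n$ is a limit of members of $e(\B)$.
\end{corollary}
\begin{proof}
A sample whose size is Poisson with mean $-K\log(1-p)$ has a $p$-random range. Since $n_*\to\infty$, the relevant Poisson variables are concentrated. Now use Theorems~\ref{thm:BBS} and~\ref{thm:main}, Lemma~\ref{lem:basic} and the asymptotics of $\Psi$.
\end{proof}

\begin{example}
For $q=\lfloor k/2\rfloor$ the model has about $0.5\cdot2^k$ parameters. Its MLE appears after about $0.327\cdot2^k$ observations, when about $27.9\%$ of the cells are occupied.
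\end{example}

The level sets of \cite{SS} have $2\sum_{j\le q/2}\binom kj$ points. So in all three cases a random sample must be exponentially larger than a designed one.

Theorem~\ref{thm:main} does not cover $q=o(k)$ or $\sqrt k\ll|q-k/2|\ll k$. We close the section with the statement we expect there.

\begin{conjecture}
The relation $\nu/n_*\to1$ holds whenever $q\to\infty$ and $q<k$.
\end{conjecture}

\section{Tools}\label{sec:tools}
\subsection{Known results}
Besides the inequalities of Hoeffding and Bernstein, we use four facts.

\smallskip\noindent(T1) \cite[Theorem 2.2]{Pi}. Let $\omega,\omega'$ be independent standard Gaussian vectors, let $f$ be a Lipschitz map into a finite-dimensional normed space, and let $m\ge1$. Then $\|f(\omega)-\E f(\omega)\|_{L^m}\le\frac\pi2\|\nabla f(\omega)\omega'\|_{L^m}$. For real $f$ this is at most $C\sqrt m\,\|\nabla f(\omega)\|_{L^m}$.

\smallskip\noindent(T2) \cite[Theorem 4.1]{Tr}. For symmetric matrices $A_i$ of order at most $K$,
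$\|\sum_i\omega_iA_i\|_{L^m}\le C\sqrt{m+k}\,\|\sum_iA_i^2\|^{1/2}$.

\smallskip\noindent(T3) \cite[Theorem 1.1]{Tr}. Let $\Pi$ be an orthogonal projection on $\R^\X$ with constant diagonal $\theta$, and let $Y$ be $p$-random. Then $\P(\|\Pi_{YY}\|\ge s\theta)\le K2^{-s}$ for $s\ge6p/\theta$. Also $\Pi\one_Y\Pi\succeq\frac p2\Pi$ with probability at least $1-Ke^{-p/(8\theta)}$.

\smallskip\noindent(T4) \cite{BCWZ}. For $2^{-k}<\mu<1/3$ there is a polynomial $P$ of degree $O(\sqrt{k\log(1/\mu)})$ with $P(0)=1$ and $|P(r)|\le\mu$ for $r=1,\dots,k$.

\smallskip
We also note that $\|\max_{x\in\X}|Z_x|\|_{L^m}\le2\max_x\|Z_x\|_{L^m}$ for $m\ge k$.

\subsection{Kernels}
Let $v_x=D^{-1/2}(w_L(x))_{|L|\le q}\in\R^D$ and $\kappa_{xy}=\kappa^{(q)}_{xy}=\langle v_x,v_y\rangle$. Then $\delta\kappa$ is the orthogonal projection onto $\B$, and
\[
\kappa_{xx}=1,\qquad\|\kappa_x\|^2=1/\delta,\qquad\sum_xv_xv_x^T=I/\delta .
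\]

\begin{lemma}\label{lem:peak}
If $q\ge k^{0.7}$ and $k$ is large, there is a symmetric matrix $\kappa^*$ with rows in $\B^k_q$ such that $\kappa^*_{xx}=1$, $|\kappa^*_{xy}|\le\exp(-k^{1/3})$ for $x\ne y$, and $\|\kappa^*_x\|^2\le e^{o(k)}/\delta$.
\end{lemma}
\begin{proof}
Take $P$ from (T4), of degree $m=O(k^{2/3})$, and put $\kappa^*_{xy}=P(\dist(x,y))\kappa^{(q-m)}_{xy}$. It remains to note that $\dim\B^k_q\le(k+1)^m\dim\B^k_{q-m}$.
\end{proof}

\subsection{Exact zeros by thinning}\label{sec:thin}
Let $Y_0\subset Y\subset\X$. We call $\varphi_0\in\B$ an \emph{$\alpha$-certificate} for $(Y_0,Y)$ if
\[
\varphi_0\ge1\text{ outside }Y,\qquad\varphi_0>0\text{ on }Y,\qquad\varphi_0\le\alpha\text{ on }Y_0 .
\]
Suppose that $\kappa_{YY}$ is invertible. Then $E_Y=\kappa_{\X Y}\kappa_{YY}^{-1}$ extends functions on $Y$ to members of $\B$. Fix a bounded Lipschitz function $\zeta\le1$ with $\E\zeta(G)=0$. We may take $\P(\zeta(G)=1)$ as close to $1$ as we wish. With new independent Gaussians $\omega'_u$, define
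\begin{equation}\label{eq:thin}
U=\{u\in Y_0:\zeta(\omega'_u)=1\},\qquad
\Delta=E_Y\bigl(\zeta(\omega'_u)\varphi_0(u)\one_{Y_0}(u)\bigr)_{u\in Y}.
\end{equation}
However $\varphi_0$ depends on $Y$, the function $\Delta$ is conditionally a sum of independent centred terms.

\begin{lemma}\label{lem:thin}
If some $\Delta'\in\B$ vanishes on $Y$ and $|\Delta-\Delta'|\le1/2$ outside $Y$, then $U$ is exposed.
\end{lemma}
\begin{proof}
The function $\varphi_0-\Delta+\Delta'$ equals $(1-\zeta)\varphi_0$ on $Y_0$ and $\varphi_0$ on $Y\setminus Y_0$. Elsewhere it is at least $1/2$. Extensions from $U$ are provided by $E_Y$.
\end{proof}

\subsection{Vectors supported on a random set}
Let $Y$ be $p$-random. A vector $h=h(Y)\in\R^\X$ has an orthogonal expansion
\[
h=\sum_{S\subset\X}h_S\prod_{x\in S}\frac{\one_Y(x)-p}{\sqrt{p(1-p)}},\qquad h_S\in\R^\X .
\]
Its \emph{degree} is the largest $|S|$ with $h_S\neq0$. Deterministic matrices act on each $h_S$ separately, and multiplication by $\one_Y$ raises the degree by at most one. If $h$ is always supported on $Y$, then setting $\one_Y(x)=0$ in $h(x)$ gives
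\begin{equation}\label{eq:fock}
h_S(x)=\sqrt{p/(1-p)}\;h_{S\cup\{x\}}(x)\qquad\text{for }x\notin S .
\end{equation}

\section{Proofs}\label{sec:proofs}
By monotonicity it suffices to treat the extreme values of $p$ in Theorem~\ref{thm:main}. We begin with the simplest case. Lemmas stated without proof are proved in Section~\ref{sec:other}.

\subsection{Orders above $k/2$}
\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Let $\theta=1-\delta\le e^{-ck}$, let $\Pi$ be the projection onto $\B^\perp$, and let $\chi=w_{\{1,\dots,k\}}$. Then $\B^\perp=\chi\B^k_{k-q-1}$.

\step{1} Let $V=\X\setminus U$ be $\theta^{1+\eps}$-random. If $k-q-1<k^{0.7}$, then $\E|V|=e^{o(k)}\theta^\eps\to0$ and whp $U=\X$. Otherwise take $\kappa^*$ from Lemma~\ref{lem:peak} for the order $k-q-1$, and put
\[
h(x)=\sum_{y\in V}\chi(x)\chi(y)\kappa^*_{xy}.
\]
Then $h\in\B^\perp$. The sum over $y\ne x$ has mean $-\theta^{1+\eps}$, variance at most $e^{o(k)}\theta^\eps$, and terms bounded by $\exp(-k^{1/3})$. By Bernstein's inequality, whp its modulus is below $1/2$ for all $x$. Then $h>0$ on $V$, and Lemma~\ref{lem:basic} applies.

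\step{2} Let $V_0,V_1$ be independent $k^2\theta$-random sets. By (T3), whp $\Pi\one_{V_0}\Pi$ is invertible on $\B^\perp$, with pseudo-inverse $T$ of norm at most $2/(k^2\theta)$. The function $\one_{V_1}-\one_{V_0}\circ(T\one_{V_1})$ is annihilated by $\Pi$, so it lies in $\B$. Each row $T_x$ lies in $\B^\perp$. Hence its entries sum to $0$, and
\[
k^2\theta\|T_x\|^2\le4/k^2,\qquad\|T_x\|_\infty\le\sqrt\theta\,\|T_x\|\le2/k^2 .
\]
By Bernstein's inequality, whp $\|T\one_{V_1}\|_\infty\le1/4$. Add the same function with $V_0$ and $V_1$ exchanged. The sum lies in $\B_+$, and its zero set is $\X\setminus(V_0\cup V_1)$. No non-zero member of $\B^\perp$ is supported on this set, so it is exposed. Finally, $2k^2\theta\le\theta^{1-\eps}$ for large $k$.
\end{proof}

\subsection{Orders below $k/2$}\label{sec:low}
\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $p=ap_*$ with $a=1\pm\eps$. The number $\sigma^2=p/\delta=a/(2\log(1/\delta))$ has order $1/k$.

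\step{1} We first describe the kernel and the random function used on both sides of the threshold.

\begin{lemma}\label{lem:kraw}
If $r=\dist(x,y)\ge1$, then $|\kappa_{xy}|\le1-q/k$ and $|\kappa_{xy}|\le Cke^{-c\min(r,k-r)}$.
\end{lemma}

Call $x,y$ \emph{near} if $\min(r,k-r)\le\log^2k$. Each point is near $N\le\exp(C\log^3k)$ points, itself included. Let $B$ be $\kappa$ with the entries of near pairs replaced by $0$. The entries of $B$ are bounded by $\mu=\exp(-c\log^2k)$, which is smaller than every power of $1/k$. Also $\|B_x\|^2\sim1/\delta$.

Let $\omega$ be standard Gaussian in $\R^\X$ and let $\P(G>s_p)=p$. Put
\[
\eta_x=\min\{1,k(\omega_x-s_p)_+\},\qquad Y=\{\eta>0\},\qquad Y_0=\{\eta=1\}.
\]
The set $Y$ is $p$-random. Since $s_p=O(\sqrt k)$, we have $\P(x\in Y_0)\sim p$ and $\bar\eta=\E\eta_x\sim p$. Define
\[
\g=\sum_x(\eta_x-\bar\eta)v_x,\qquad\phi=\kappa(\eta-\bar\eta)=(\langle v_x,\g\rangle)_x,\qquad\far=B(\eta-\bar\eta).
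\]
The variable $\far_x$ is a sum of independent centred terms bounded by $\mu$. Hence, for $|\beta|=O(k)$ and fixed $s>0$,
\begin{equation}\label{eq:mgf}
\log\E e^{\beta\far_x}=(1+o(1))\beta^2\sigma^2/2,\qquad\P(|\far_x|\ge s)\le\delta^{s^2/a-o(1)} .
\end{equation}

By (T3), $\|\kappa_{YY}\|\le k^4$ outside an event of probability $K2^{-k^4}$. When this bound holds, the conditionally Gaussian vector $\nabla\g(\omega)\omega'$ has covariance at most $k^6I$. So (T1) gives, for every $K^{C}$-Lipschitz map $f$ on $\R^D$ and $1\le m\le10k$,
\begin{equation}\label{eq:pis}
\|f(\g)-\E f(\g)\|_{L^m}\le2k^3\|\nabla f(\g)\omega''\|_{L^m}+1,
\end{equation}
where $\omega''$ is an independent standard Gaussian vector in $\R^D$. We deduce the following bound from it.

\begin{lemma}\label{lem:bessel}
Let $F:\R\to[0,1]$ be Lipschitz with $|F'|\le k^2F$. Put $F_z=F(\phi_z)$, $c_F=\E F_o/\delta$ and $H=\sum_zF_zv_zv_z^T$. Then $\|H\|_{L^{10k}}\le k^C(c_F+N)$.
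\end{lemma}

\step{2} Let $a=1+\eps$. We show that whp $Y$ is of uniqueness. Choose $1<s_1<s_0<\sqrt a$, and put
\[
\beta=s_1/\sigma^2,\qquad F(s)=\bigl(1+e^{-\beta(s-s_0)}\bigr)^{-1}.
\]
Then $F'=\beta F(1-F)$ and $|F''|\le\beta^2F$. We write $F'_z,F''_z$ for their values at $\phi_z$.

By \eqref{eq:mgf}, the number $Z=\E e^{\beta(\far_o-s_0)}$ is at least $\delta^{s_0^2/a}$ for large $k$. Under the measure tilted by $e^{\beta\far_o}$, the same formula and Markov's inequality show that whp $\far_o<(s_0+s_1)/2$. Since $F(s)=e^{\beta(s-s_0)}(1-F(s))$, we get $\E F(\far_o)\sim Z$ and $\E F(\far_o)^2=o(Z)$. Replacing $\far_o$ by $\phi_o$ changes these expectations by $O(\beta pN)=o(Z)$. Therefore
\begin{equation}\label{eq:cF}
c_F\ge e^{ck},\qquad\E F'_o\sim\beta\,\E F_o .
\end{equation}

Consider the centred function $R=\kappa\bigl(F(\phi)-\E F_o-(\E F'_o)\phi\bigr)\in\B$. We claim that whp $\|R\|_\infty=o(c_F)$. The gradient of $R_x$ with respect to $\g$ is the centred vector
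\[
y_x=\sum_z\kappa_{xz}(F'_z-\E F'_o)v_z .
\]
By \eqref{eq:pis} with $m=2$,
\[
\E\|y_x\|^2\le k^C\,\E\sum_{z,z'}\kappa_{xz}\kappa_{xz'}F''_zF''_{z'}\kappa_{zz'}^2+2 .
\]
The left side does not depend on $x$. Averaging over $x$ and using $\kappa^2=\kappa/\delta$, we obtain
\[
\E\|y_x\|^2\le\frac{k^C}\delta\E\Bigl[F_o\sum_zF_z|\kappa_{oz}|^3\Bigr]+2
\le\frac{k^C}\delta\E\bigl[F_o(N+\mu\|H\|)\bigr]+2\le k^C\mu c_F^2 .
\]
The last step uses \eqref{eq:cF}, Lemma~\ref{lem:bessel}, and H\"older's inequality in the form $\E[F_o\|H\|]\le(\E F_o)^{1-1/k}\|H\|_{L^k}\le2\,\E F_o\,\|H\|_{L^k}$.

The points near $x$ contribute at most $k^CN$ to $\|y_x\|$. The rest of $y_x$ has derivative $\sum_zB_{xz}F''_zv_zv_z^T$, of norm at most $\beta^2\mu\|H\|$. Applying \eqref{eq:pis} to the norm of this rest gives $\|y_x\|_{L^k}\le k^C\sqrt\mu\,c_F$. Applying it to $R_x$ gives $\|R_x\|_{L^k}\le k^C\sqrt\mu\,c_F$, and the claim follows.

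Now let
\[
h=F(\phi)-\E F_o-\delta^{-1}(\E F'_o)(\eta-\bar\eta)-\delta R .
\]
Since $\kappa\phi=\phi/\delta$ and $\kappa R=R/\delta$, we have $\kappa h=0$, that is, $h\in\B^\perp$. Outside $Y$, \eqref{eq:cF} gives
\[
h\ge(\beta\sigma^2-1-o(1))\,\E F_o=(s_1-1-o(1))\,\E F_o>0 .
\]
So $Y$ is of uniqueness by Lemma~\ref{lem:basic}.

\step{3} From now on $a=1-\eps$. We construct certificates for $(Y_0,Y)$. Fix $0<\gamma<\rho/4$ with $(1-3\gamma)^2>a$, and any $0<\alpha<\gamma$. Put $t_x=\phi_x-\eta_x$ and
\[
l_x=(1-\gamma)(1-\eta_x)+2\alpha\eta_x,\qquad e_x=\operatorname{sign}(t_x)(|t_x|-l_x)_+,\qquad d_x=\min\{1,(|t_x|-l_x+\alpha)_+/\alpha\}.
\]
Let $Z=\{d>0\}$. If $x\in Z$, one of the following happens.
\begin{itemize}
\item No point of $Y$ is near $x$, and $|\far_x|\ge1-3\gamma$.
\item Exactly one point of $Y$ is near $x$, and $|\far_x|\ge\alpha/2$. (If that point is not $x$, we use the first bound of Lemma~\ref{lem:kraw}.)
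\item At least two points of $Y$ are near $x$.
\end{itemize}
The variable $\far_x$ is independent of the $\eta_y$ with $y$ near $x$. Hence \eqref{eq:mgf} gives $\P(x\in Z)\le\delta^{1+c}$.

Apply Lemma~\ref{lem:bessel} to $F(s)=\exp(-k^2(1-2\gamma-|s|)_+)$. Here $F_x=1$ on $Z\setminus Y$, and $c_F\le2N$ by \eqref{eq:mgf}. Thus $\|\kappa_{ZZ}\|\le\|\kappa_{YY}\|+\|H\|$ has $L^{10k}$ norm at most $k^CN$. The Jacobians of $e$ and $d$ with respect to $\omega$ have norm at most
\[
\Lambda=Ck(1+\|\kappa_{ZY}\|)\le Ck\bigl(1+\|\kappa_{ZZ}\|^{1/2}\|\kappa_{YY}\|^{1/2}\bigr),\qquad\text{so}\qquad\|\Lambda\|_{L^{10k}}\le k^CN .
\]
Let $M=\kappa^*-I$, with $\kappa^*$ from Lemma~\ref{lem:peak}, and let $S_x=\|M_x\circ d\|$. Then $\E S_x^2\le e^{o(k)}\delta^c$ and $\|\nabla S_x\|\le\exp(-k^{1/3})\Lambda$. Since $\nabla e_z=0$ unless $d_z=1$, we also have $\|\nabla(Me)_x\|\le\Lambda S_x$. Two applications of (T1) give
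\[
\|S_x\|_{L^{2k}}\le k^CNe^{-k^{1/3}},\qquad\|(M(e-\E e))_x\|_{L^k}\le k^CN^2e^{-k^{1/3}}=o(1).
\]
Moreover, $\E|e_x|\le(\E t_x^2\,\P(x\in Z))^{1/2}=o(1)$. So whp the function $f=\phi-\kappa^*(e-\E e)\in\B$ satisfies $|f_x-\eta_x|\le l_x+o(1)$ for all $x$. It follows that $(1+3\alpha-f)/\gamma$ is a $(6\alpha/\gamma)$-certificate for $(Y_0,Y)$.

\step{4} It remains to bound $\Delta$ in \eqref{eq:thin}.

\begin{lemma}\label{lem:rows}
Whp $\kappa_{YY}$ is invertible and every row of $E_Y$ is a sum $a'+a''$ with $\|a'\|_1\le C$ and $\|a''\|\le C/\sqrt k$.
\end{lemma}

By this lemma and Hoeffding's inequality, whp $\|\Delta\|_\infty\le C\alpha$, with $C$ independent of $\alpha$. For small $\alpha$, Lemma~\ref{lem:thin} applies with $\Delta'=0$. The exposed set $U$ is $p'$-random with $p'\sim p\,\P(\zeta(G)=1)$. Since $\eps$ and $\zeta$ are arbitrary, the proof is complete.
\end{proof}

\subsection{The central window}\label{sec:mid}
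Let $\A$ be the adjacency matrix of the cube divided by $\sqrt k$. It has eigenvalue $(k-2|L|)/\sqrt k$ on $w_L$. Thus $\B$ and $\B^\perp$ are spectral subspaces of $\A$ for complementary half-lines, whose endpoint tends to $-t$, and $\delta\to\Phi(t)$. In this subsection and in the proofs of its lemmas, $V$ is one of these two spaces, $\Pi$ is the projection onto $V$, and $\theta=\Pi_{xx}$.

A \emph{field} is a map $\omega\mapsto f(\omega)\in\R^\X$ of a standard Gaussian family $(\omega_x)_{x\in\X}$ which commutes with the automorphisms of the cube and whose Lipschitz constant stays bounded as $k\to\infty$. We put $|f|^2=\E f_o^2=K^{-1}\E\|f\|^2$, and write $\sd$ for the standard deviation.

The proof rests on four lemmas. The first explains why $\Psi$ appears.

\begin{lemma}\label{lem:gauss}
Let $h$ be a field with $\Pi h=0$. On an extension of the probability space there is a standard Gaussian $G$, independent of $\omega_o$, with $\E[h_oG]\ge\sqrt\theta\,\sd(h_o)-o(1)$.
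\end{lemma}

The next two turn a small average error into a small uniform error.

\begin{lemma}\label{lem:Q}
For every fixed $a$ and large $k$ there is a symmetric matrix $Q=\Pi Q\Pi$ with $\|Q\|\le C(a)$, $Q_{xx}=1$ and $|Q_{xy}|\le k^{-a}$ for $x\ne y$.
\end{lemma}

\begin{lemma}\label{lem:tower}
For every $C_0\ge1$ there is $c_0>0$ with the following property. Fix $\Lambda\ge1\ge\alpha>0$, and let $k\ge k_0(C_0,\Lambda,\alpha)$. Let $M$ be a deterministic matrix of order at most $K$, with $\|M\|\le C_0$ and entries bounded by $k^{-2}$. Let $e$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector, with $\max_x\E|e_x|\le c_0(\alpha/\Lambda)^9$. Then with probability at least $1-(2/5)^k$ there is $y$ with $\|e-(I+M)y\|_\infty\le\alpha$.
\end{lemma}

The last one provides stable interpolation.

\begin{lemma}\label{lem:interp}
Let $V=\B$, and let $Y$ be $p$-random with fixed $0<p<\Phi(t)$. Then whp $\Pi_{YY}\succeq cI$.
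\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
\step{1} Fix $0<p_0<p<1$ and a Lipschitz function $\sigma:\R\to[0,1]$ such that $Y_0=\{x:\sigma(\omega_x)=0\}$ is $p_0$-random and $Y=\{x:\sigma(\omega_x)<1\}$ is $p$-random. For a large constant $b$ we look for $f\in V$ with $f_x\in I_x$ for all $x$, in two settings:
\begin{align*}
\text{(E)}\qquad&p<p_*,&V&=\B,&I_x&=[\sigma(\omega_x),\,b\sigma(\omega_x)];\\
\text{(U)}\qquad&p_0>p_*,&V&=\B^\perp,&I_x&=[1-b(1-\sigma(\omega_x)),\,\infty).
\end{align*}
Let $P$ be the nearest-point map onto $\prod_xI_x$. We use alternating projections:
\[
f^0=0,\qquad r^j=P(f^j)-f^j,\qquad f^{j+1}=\Pi P(f^j)=f^j+\Pi r^j .
\]
Both $f^j$ and $r^j$ are fields with Lipschitz constant at most $C(b)(j+1)$. Moreover $|r^0|\le1$, and
\begin{equation}\label{eq:descent}
|r^{j+1}|^2\le|P(f^j)-f^{j+1}|^2=|r^j|^2-|\Pi r^j|^2 .
\end{equation}

\step{2} We claim that there is $c>0$ with the following property. For every $C_1$, every $b\ge b(C_1)$ and every fixed $j$,
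\begin{equation}\label{eq:angle}
|f^j|\le C_1\quad\text{implies}\quad|\Pi r^j|\ge c|r^j|-o(1).
\end{equation}
Drop the index $j$, put $h=r-\Pi r$, and take $G$ from Lemma~\ref{lem:gauss}. Let $\tau$ be the minimizer in \eqref{eq:Psi}, for $p$ in setting (E) and for $p_0$ in setting (U). Define
\[
\text{(E)}\quad T=\begin{cases}G,&o\in Y,\\\max(G,\tau),&o\notin Y,\end{cases}
\qquad\qquad
\text{(U)}\quad T=\begin{cases}-\tau,&o\in Y_0,\\\max(G,-\tau),&o\notin Y_0.\end{cases}
\]
By \eqref{eq:tau}, in (E) the variable $T$ has mean $\tau$ and variance $\Psi(p)$. In (U) it has mean $0$ and variance $1-\Psi(p_0)$. In both settings $\sd(T)<\lim\sqrt\theta$. In (E) the constants lie in $V$, so $\E h_o=0$. Hence in both settings $\E[h_oT]\le\sd(h_o)\sd(T)$.

Suppose that $f_o\in[1-b,b-1]$. In (E) we then have $r_o\ge0$ if $o\notin Y$. In (U) we have $r_o\ge0$, with equality if $o\in Y_0$. In both settings $r_o(G-T)\le0$. The opposite event has probability at most $C_1^2/(b-1)^2$. By H\"older's inequality,
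\[
(\sqrt\theta-\sd(T))\sd(h_o)\le\E[h_o(G-T)]+o(1)\le C|\Pi r|+C\sqrt{C_1/(b-1)}\,|r|+o(1).
\]
We also have $|r|\le C(\sd(h_o)+|\Pi r|)$. In (E) this holds because $\E h_o=0$. In (U), for large $b$ we have $\P(r_o=0)\ge p_0/2$, so $|r|\le C\sd(r_o)$. The constants $C$ here depend on neither $b$ nor $C_1$, and \eqref{eq:angle} follows.

Let $\lambda=\sqrt{1-c^2}$, take $C_1=2/(1-\lambda)$, and fix $b=b(C_1)$. Since $|f^j|\le\sum_{i<j}|r^i|$, induction with \eqref{eq:descent} and \eqref{eq:angle} gives $|r^j|\le\lambda^j+o(1)$ for every fixed $j$.

\step{3} Fix $0<\alpha<1$, and take $Q$ from Lemma~\ref{lem:Q} with $a=4$. The error $|r^j|$ decays exponentially in $j$, while its Lipschitz constant grows linearly. So for a large fixed $j$, Lemma~\ref{lem:tower} applies to $e=r^j$ and $M=Q-I$. Whp the function $f=f^j+Qy\in V$ is within $\alpha$ of $I_x$ at every $x$.

In (U) this function is positive outside $Y$, so $Y$ is of uniqueness. This proves the second assertion. In (E), the function $f+2\alpha$ is a $3\alpha$-certificate for $(Y_0,Y)$.

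\step{4} We finish setting (E). Fix $p'\in(p,\Phi(t))$, and couple $Y$ with a $p'$-random set $Y'$ of which it is an independent thinning. By Lemma~\ref{lem:interp}, whp $\|E_Y\|,\|E_{Y'}\|\le C$. Let $\zeta'_u=1$ on $Y$ and $\zeta'_u=-p/(p'-p)$ on $Y'\setminus Y$. Given $Y'$, these variables are independent and centred. Put
\[
Q'=Q-E_{Y'}\diag(\zeta')(Q-I)_{Y'\X}.
\]
The columns of $Q'$ lie in $\B$, and $\|Q'\|\le C$. Its rows indexed by $Y$ are those of the identity, so its columns indexed by $\X\setminus Y$ vanish on $Y$. By Hoeffding's inequality, whp all entries of $Q'-I$ are bounded by $k^{-2}$.

Now condition on everything constructed so far, and consider \eqref{eq:thin}. As a function of $\omega'$, the vector $\Delta$ is $C\alpha$-Lipschitz, and $\E|\Delta_x|\le C\alpha$, with $C$ independent of $\alpha$. For small $\alpha$ we apply Lemma~\ref{lem:tower} on the index set $\X\setminus Y$, to the restrictions of $\Delta$ and $Q'-I$, with $\Lambda=1$ and accuracy $1/2$. The function $\Delta'=Q'y$ satisfies the assumption of Lemma~\ref{lem:thin}. Hence a $p_0\P(\zeta(G)=1)$-random set is whp exposed. This density can be taken arbitrarily close to $p_*$.
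\end{proof}

\subsection{Other proofs}\label{sec:other}
We first prove the lemmas of Section~\ref{sec:low}, in its notation.

\begin{proof}[Proof of Lemma~\ref{lem:kraw}]
The number $D\kappa_{xy}$ is the coefficient of $z^q$ in $(1-z)^{r-1}(1+z)^{k-r}$. Its modulus is at most $\binom{k-1}q\le(1-q/k)D$. On the circle $|z|=s=q/(k-1-q)$, this polynomial has modulus at most
\[
(1+s)^{k-1}\Bigl(\frac{1+s^2}{(1+s)^2}\Bigr)^{\min(r-1,k-r)} .
\]
The largest term in the expansion of $(1+s)^{k-1}$ has index $q$, so $(1+s)^{k-1}s^{-q}\le k\binom{k-1}q$. Cauchy's estimate gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Let $b_x=\sum_zF_zB_{xz}^2\le\|H\|$. Put $a_*=\|H\|_{L^{10k}}$ and $b_*=\|\max_xb_x\|_{L^{10k}}$. We have $\E H=c_FI$. The partial derivatives of $H$ with respect to $\g$ satisfy
\[
\sum_i(\partial_iH)^2=\sum_{z,z'}F'_zF'_{z'}\kappa_{zz'}^2v_zv_{z'}^T
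\preceq k^4\sum_{z,z'}F_zF_{z'}\kappa_{zz'}^2v_zv_z^T\preceq k^4\bigl(N+\max_xb_x\bigr)H .
\]
By \eqref{eq:pis} and (T2), $a_*\le c_F+1+k^C\sqrt{a_*(N+b_*)}$. Hence $a_*\le k^C(c_F+N+b_*)$. Next, $\E b_x\le c_F$ and
\[
\|\nabla b_x\|=\Bigl\|\sum_zF'_zB_{xz}^2v_z\Bigr\|\le k^2\|H\|^{1/2}\Bigl(\sum_zF_zB_{xz}^4\Bigr)^{1/2}\le k^2\mu\|H\| .
\]
By \eqref{eq:pis}, $b_*\le2(c_F+1+k^C\mu a_*)$. Since $k^C\mu\to0$, the two inequalities give the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
We first show that whp $\|B_{YY}\|=o(1)$. Let $n_S(x)$ be the number of points of $S$ near $x$, and let $\bar n=1+\max_xn_Y(x)$. Let $h$ be supported on $Y$ and of degree at most $2k$. Split $h_S$ into its parts $h_S^{\rm in}$ on $S$ and $h_S^{\rm out}$ outside $S$. By \eqref{eq:fock}, $\sum_S\|h_S^{\rm out}\|^2=p\,\E\|h\|^2$. Moreover,
\[
\|Bh_S^{\rm in}\|\le\|\kappa h_S^{\rm in}\|+N\|h_S^{\rm in}\|,\qquad
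\|\kappa h_S^{\rm in}\|^2=\delta^{-1}\langle h_S^{\rm in},\kappa h_S^{\rm in}\rangle\le\delta^{-1}\sum_x(n_S(x)+1)h_S(x)^2 .
\]
Write $\operatorname{Var}_y$ for the variance in $\one_Y(y)$ alone. Then
\[
\sum_Sn_S(x)h_S(x)^2=\sum_{y\text{ near }x}\E\operatorname{Var}_yh(x)\le2\sum_{y\text{ near }x}\E\bigl[(p+\one_Y(y))h(x)^2\bigr]\le2\,\E[\bar n\,h(x)^2].
\]
Also $\|B_{SS}\|\le2k\mu$ and $p\|B\|\le C/k$. Adding the four in/out terms, we get for any two such vectors
\begin{equation}\label{eq:bilin}
\E\langle h',Bh\rangle\le Ck^{-1/2}\bigl(\E[\bar n\|h\|^2]\;\E[\bar n\|h'\|^2]\bigr)^{1/2}.
\end{equation}
Let $T=\one_YB\one_Y$ and $t_j=\E\tr T^{2j}$. Apply \eqref{eq:bilin} to corresponding columns of $T^{k-1}$ and $T^k$, and sum over the columns. The event $\bar n>k^{1/4}$ has probability at most $\exp(-ck^{5/4})$, and $\|T\|_{L^{10k}}\le k^CN$. So this event contributes less than $k^{-k}$ to each expectation, and
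\[
t_k\le Ck^{-1/4}\bigl((t_k+k^{-k})(t_{k-1}+k^{-k})\bigr)^{1/2}.
\]
By H\"older's inequality $t_{k-1}\le2t_k^{1-1/k}$. Thus $t_k^{1/(2k)}\le Ck^{-1/4}$, and whp $\|B_{YY}\|=o(1)$.

Since $K(Np)^m\to0$ for a large constant $m$, whp $\bar n\le m$ and each component $W$ of the nearness graph on $Y$ has at most $m$ points. For $u\in W$, multiply $\kappa^{(q-m)}_u$ by the indicator of a subcube of codimension at most $m$ that meets $W$ only in $u$. We get $\varphi_u\in\B$, equal to $\one_{\{u\}}$ on $W$, with $\|\varphi_u\|^2\le C/\delta$. For $z$ supported on $W$,
\[
\|z\|^2=\Bigl\langle\delta\kappa z,\sum_uz_u\varphi_u\Bigr\rangle\le C\langle z,\kappa z\rangle^{1/2}\|z\| .
\]
So $\kappa_{WW}\succeq cI$. Therefore the block diagonal matrix $\Gamma=\kappa_{YY}-B_{YY}$ has a bounded inverse, and so does $\kappa_{YY}$.

The row of $E_Y$ indexed by $x$ equals $a'+a''$, where
\[
a'=(\kappa-B)_{xY}\Gamma^{-1},\qquad a''=(B_{xY}-a'B_{YY})\kappa_{YY}^{-1}.
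\]
The vector $a'$ has bounded norm and at most $m^2$ non-zero entries. Hence $\|a''\|\le C\max_y\|B_{yY}\|$. By Bernstein's inequality, whp $\max_y\|B_{yY}\|^2\le2p/\delta\le C/k$.
\end{proof}

We turn to the lemmas of Section~\ref{sec:mid}. Let $\ntr=K^{-1}\E\tr$. In the next two lemmas we allow fields with $\omega_x\in\R^2$.

\begin{lemma}\label{lem:free}
Let $M=\Pi-\theta I$. Let $\sD_1,\dots,\sD_m$ be diagonal matrices whose diagonals are centred, uniformly bounded fields. Then $W=M\sD_1M\cdots\sD_mM$ satisfies $\E\sum_yW_{oy}^4\le C/k$.
\end{lemma}
\begin{proof}
We use induction on $m\ge0$. Write $W=W'_i\sD_iW''_i$. By (T1),
\[
\sum_y\E(W_{oy}-\E W_{oy})^4\le C\sum_i\E\sum_y\Bigl(\sum_z(W'_i)_{oz}^2(W''_i)_{zy}^2\Bigr)^2\le C\sum_i\E\sum_z(W'_i)_{oz}^4\le C/k .
\]
The middle step holds because the matrix of squared entries of $W_i''$ has bounded row and column sums.

The matrix $\E W$ has bounded norm, and its entries depend only on the distance. All spheres about $o$ other than $\{o\}$ and $\{-o\}$ have at least $k$ points. So $\sum_{y\ne\pm o}(\E W_{oy})^4\le C/k$.

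Let $\mathsf R$ be multiplication by the first coordinate. Then $\Pi-\mathsf R\Pi\mathsf R$ has rank $O(K/\sqrt k)$, and so does $W-\mathsf RW\mathsf R$. The latter has bounded norm, and its $(x,-x)$ entry is $2W_{x,-x}$. Thus $\E W_{o,-o}^2\le C/\sqrt k$.

Finally, $\E W_{oo}=0$ for $m\le1$. For $m\ge2$ we have $\E W_{oo}=\ntr(M^2\sD_1M\cdots M\sD_m)$. Substituting $M^2=\theta(1-\theta)I+(1-2\theta)M$ and using the induction hypothesis gives $|\E W_{oo}|\le Ck^{-1/4}$.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $d$ be a field with $c\le d\le C$, and let $\sD=\diag(d)$. If a random matrix $J$ satisfies $\|J\|\le C$ and $\Pi J=0$, then
\[
\E d_o\cdot\ntr(J^T\sD^{-1}J)\ge\theta\,\ntr(J^TJ)-o(1).
\]
\end{lemma}
\begin{proof}
Let $H=(I-\Pi)(\E d_o\,\sD^{-1}-\theta I)(I-\Pi)$. It suffices to show that its negative part satisfies $\ntr H_-\to0$. We may pass to a subsequence along which the law of $d_o$ converges.

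By Lemma~\ref{lem:free}, $\ntr$ tends to $0$ on every alternating product of $M$ and centred Lipschitz functions of $\sD$. Hence $(\Pi,\sD)$ converges in joint distribution to a free pair $(\mathbf p,\mathbf d)$. This pair acts on the $L^2$ space of the free product \cite[Chapter 1]{VDN}. We keep the letter $\theta$ for the trace of $\mathbf p$, and write $\bar d$ for that of $\mathbf d$.

Let $\mathcal H$ be the closed span of the alternating centred products that begin with $\mathbf p-\theta$. By freeness, $\mathbf p-\theta$ maps $\mathcal H^\perp$ into $\mathcal H$, and $\mathbf d-\bar d$ maps $\mathcal H$ into $\mathcal H^\perp$. Let $\mathbf ph=0$ and $h=u+v$, with $u\in\mathcal H$ and $v\in\mathcal H^\perp$. Then
\[
\|v\|^2=\langle h,(1-\mathbf p)v\rangle\le\sqrt{1-\theta}\,\|h\|\|v\|,
\]
so $\|u\|^2\ge\theta\|h\|^2$. On the other hand,
\[
\|u\|^4=\langle h,u\rangle^2\le\langle h,\mathbf d^{-1}h\rangle\langle u,\mathbf du\rangle=\bar d\,\langle h,\mathbf d^{-1}h\rangle\|u\|^2 .
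\]
So the limit of $H$ is a positive operator. The matrices $H$ are uniformly bounded and their moments converge, hence $\ntr H_-\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We extract $G$ from a martingale representation, a device also used for central limit theorems \cite{EMZ}. Let $h$ be $\Lambda$-Lipschitz, and let $\omega=W_1$ for a Brownian motion $W$ in $\R^\X$. For $0<s<1$ put
\[
J_s(w)=\E\nabla h(w+\sqrt{1-s}\,\omega')=(1-s)^{-1/2}\,\E\bigl[h(w+\sqrt{1-s}\,\omega')\,\omega'^T\bigr].
\]
Then $\|J_s\|\le\Lambda$ and $\Pi J_s=0$. By Bessel's inequality, $J_s$ is $\Lambda/\sqrt{1-s}$-Lipschitz in the Hilbert--Schmidt norm.

Fix $s$, and write $J=J_s(W_s)$. Let $J_x^\circ$ be the row $J_x$ with its diagonal entry replaced by $0$. Put $\sigma_s^2=\E\|J_o\|^2$ and $m_s=\E\|J_o^\circ\|$. We claim that
\begin{equation}\label{eq:ms}
m_s\ge\sqrt\theta\,\sigma_s-o(1).
\end{equation}
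Fix $\gamma>0$. Let $z_x\in[0,1]$ be iid Lipschitz functions of new Gaussians, with $\E z_x\le\gamma^2$ and $\pi=\P(z_x=1)>0$. Apply Lemma~\ref{lem:compress} to the field $d_x=\|J_x^\circ\|+\gamma+z_x/\gamma$ and the matrix $J'=J\one_{\{z=1\}}$. We have $\E d_o\le m_s+2\gamma$ and $\ntr(J'^TJ')=\pi\sigma_s^2$. Separating the term $y=o$ gives
\[
\ntr(J'^T\sD^{-1}J')=\E\sum_yJ_{oy}^2\one_{\{z_y=1\}}/d_o\le\pi(m_s+\gamma\Lambda^2).
\]
Hence $(m_s+2\gamma)(m_s+\gamma\Lambda^2)\ge\theta\sigma_s^2-o(1)$. Letting $\gamma\to0$ proves \eqref{eq:ms}.

By It\^o's formula, $h_o-\E h_o=\int_0^1\langle J_o,dW_s\rangle$, so $\sd(h_o)^2=\int_0^1\sigma_s^2\,ds$. We may assume that this is positive. Let $n_s$ be the unit vector in the direction of $J_o^\circ$; if $J_o^\circ=0$, take a fixed unit vector vanishing at $o$. By L\'evy's theorem, $W'_s=\int_0^s\langle n,dW\rangle$ and $W_s(o)$ are independent Brownian motions. So $G=\sd(h_o)^{-1}\int_0^1\sigma_s\,dW'_s$ is standard Gaussian and independent of $\omega_o$. Finally,
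\[
\E[h_oG]=\sd(h_o)^{-1}\int_0^1\sigma_sm_s\,ds\ge\sqrt\theta\,\sd(h_o)-\Bigl(\int_0^1(\sqrt\theta\sigma_s-m_s)_+^2\,ds\Bigr)^{1/2}.
\]
The last integral tends to $0$ by \eqref{eq:ms} and bounded convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Let $\lambda_j=(k-2j)/\sqrt k$ and $b_j=2^{-k}\binom kj$. Fix an integer $m\ge2a$ and a compact interval $I$ of positive length in the interior of the limiting half-line of $V$. For $i\in\{0,1\}$ choose a polynomial $P_i$ of degree at most $m$ such that
\[
\sum_{j\equiv i\ ({\rm mod}\ 2),\ \lambda_j\in I}b_jP_i(\lambda_j)\lambda_j^r=\frac12\sum_jb_j\lambda_j^r,\qquad0\le r\le m .
\]
By the de Moivre--Laplace theorem, the matrix of this system tends to the invertible matrix $(\frac12\int_I\lambda^{r+s}d\Phi)_{r,s}$. So $P_i$ exists and has bounded coefficients.

Let $Q$ multiply $w_L$ by $P_i(\lambda_j)\one_I(\lambda_j)$, where $j=|L|\equiv i$. Let $\mathsf S$ be the antipodal map, which multiplies $w_L$ by $(-1)^{|L|}$. Adding and subtracting the two systems gives $\tr((Q-I)\A^r)=\tr(Q\mathsf S\A^r)=0$ for $r\le m$, where $I$ now denotes the identity.

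The entry $Q_{xy}$ depends only on $\dist(x,y)$, and the adjacency matrix of distance $r$ is a polynomial of degree $r$ in $\A$. Hence $Q-I$ vanishes at distances at most $m$ and at least $k-m$. At the other distances, $|Q_{xy}|\le\|Q\|\binom k{m+1}^{-1/2}\le k^{-a}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tower}]
We truncate and correct repeatedly, in the spirit of \cite{Gr,LV}. Let $\alpha_j=2^{-j-3}\alpha$ and $z^0=e$, and define
\[
e^j_x=\operatorname{sign}(z_x^j)(|z^j_x|-\alpha_j)_+,\qquad z^{j+1}=-M(e^j-\E e^j).
\]
For $y=\sum_{j\le n}(e^j-\E e^j)$ we have
\begin{equation}\label{eq:tele}
e-(I+M)y=\sum_{j\le n}(z^j-e^j+\E e^j)+z^{n+1}.
\end{equation}
The map $z^j$ is $\Lambda C_0^j$-Lipschitz. Let $\pi_j=\max_x\P(|z_x^j|>\alpha_j/2)$, $d_x=\min\{1,(2|z^j_x|/\alpha_j-1)_+\}$ and $S_x=\|M_x\circ d\|$. Then
\[
\E S_x^2\le C_0^2\pi_j,\qquad\|\nabla S_x\|\le2k^{-2}\Lambda C_0^j/\alpha_j,\qquad\|\nabla z_x^{j+1}\|\le\Lambda C_0^jS_x .
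\]
Two applications of (T1) give, with $L=C(C_0)(\Lambda/\alpha)^2\ge1$,
\[
\|z_x^{j+1}\|_{L^m}\le\alpha_{j+1}L^{j+1}\bigl(\sqrt{m\pi_j}+m/k^2\bigr).
\]
Let $m_0=400L^2$ and $m_{j+1}=2^{m_j}$, so that $m_j\ge400L^{2j+2}$. Let $n$ be the first index with $m_n\ge k$. Then $n=O(\log\log k)$, and $L^{n+1}\le k/20$ for large $k$.

If $c_0$ is small, then $\pi_0\le m_0^{-2}$ and $\E|z_x^0|\le\alpha_0$. Suppose that $j\le n$ and $\pi_j\le m_j^{-2}$, and take $m=\min(m_j,k)$. Then $\|z_x^{j+1}\|_{L^m}\le\alpha_{j+1}/10$, so $\pi_{j+1}\le5^{-m}$. For $j<n$ this is at most $m_{j+1}^{-2}$, and the induction continues. For $j=n$ it is $5^{-k}$. Thus, with probability at least $1-(2/5)^k$, every entry of \eqref{eq:tele} has modulus at most $2\sum_j\alpha_j\le\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We will show that every $h$ supported on $Y$ and of degree at most $2k^2$ satisfies
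\begin{equation}\label{eq:lowdeg}
\E\|\Pi h\|^2\ge c\,\E\|h\|^2 .
\end{equation}
This suffices. Indeed, for $T=\one_Y(I-\Pi)\one_Y$ it gives $\E\|Th\|^2\le(1-c)\E\|h\|^2$, and $T$ raises the degree of such a vector by at most one. Hence $\E\tr T^{2k^2}\le K(1-c)^{k^2}$, and whp $\|T\|\le1-c/4$.

\step{1} If $v$ is supported on at most $k^8$ points, then Lemma~\ref{lem:Q} with $a=9$ gives $\|v\|^2/2\le\langle v,Qv\rangle\le C\|\Pi v\|^2$. So
\begin{equation}\label{eq:small}
\|\Pi v\|\ge c_1\|v\| .
\end{equation}

\step{2} Call a set \emph{scattered} if it has at most $2k^2$ points, and each of them has at most $k^{1/4}$ points of the set within distance $5$. For fixed $r$ we have $0\le(\A^r)_{xy}\le C_rk^{-\dist(x,y)/2}$. So on a scattered set the off-diagonal part of $\A^r$ has row sums $o(1)$. Consequently, for unit vectors $v$ with scattered support, the moments of the spectral measure of $\A$ converge uniformly to those of $G$.

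Fix $\gamma>0$. Choose a polynomial $P$ with $\E(\one_{\{G\ge-t\}}-\Phi(t)-P(G))^2<\gamma$, and let $B=P(\A)$. For large $k$ we have $B_{xx}^2\le\gamma$, and for $v$ with scattered support
\begin{equation}\label{eq:scat}
\|(\Pi-\theta-B)v\|^2\le2\gamma\|v\|^2,\qquad\|(\Pi-\theta)v\|^2\le(\theta(1-\theta)+\gamma)\|v\|^2 .
\end{equation}

\step{3} The sets $S$ in the expansion of $h$ need not be scattered, so we cut out their dense parts together with a margin. Let $\cl Z=Z\cup\{x:\sum_{y\in Z}B_{xy}^2>\gamma\}$, so that $|\cl Z|\le C(\gamma)|Z|$. For $|S|\le2k^2$ and fixed $i\ge0$, let $Z_i(S)$ be the result of applying $\cl$ $i$ times to
\[
\bigl\{x:\text{more than }k^{1/4}-i\text{ points of }S\text{ are within distance }5\text{ of }x\bigr\}.
\]
For large $k$ we have $|S\cup Z_i(S)|\le k^8$, and $S\setminus Z_i(S)$ is scattered. Moreover,
\[
\cl Z_i(S)\subset Z_{i+1}(S),\qquad Z_{i-1}(S\cup\{x\})\subset Z_i(S).
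\]
Normalize $h$ so that $\E\|h\|^2=1$, and put
\[
a_i^2=\sum_S\|\one_{S\setminus Z_i(S)}h_S\|^2,\qquad b_i^2=\sum_S\|\one_{\X\setminus(S\cup Z_i(S))}h_S\|^2,\qquad\beta^2=\sum_S\|\Pi h_S\|^2=\E\|\Pi h\|^2 .
\]
By \eqref{eq:fock} and the second inclusion,
\begin{equation}\label{eq:ba}
b_i\le\sqrt{p/(1-p)}\;a_{i-1}.
\end{equation}

\step{4} Let $v=\one_{S\setminus Z_{i+1}(S)}h_S$ and $Z=S\cup Z_i(S)$. For $x\in S\setminus Z_{i+1}(S)$, the first inclusion and the bound on the entries of $\A^r$ give $\sum_{y\in Z}B_{xy}^2\le2\gamma+o(1)$. The entries of $B\one_ZB$ are dominated in modulus by those of a fixed polynomial in $\A$. So by Step 2, $\|\one_ZBv\|^2\le3\gamma\|v\|^2$. Together with \eqref{eq:scat} this yields
\[
\theta\|v\|^2=\langle\Pi h_S,v\rangle-\langle h_S,(\Pi-\theta)v\rangle
\le\|v\|\Bigl(\|\Pi h_S\|+\sqrt{\theta(1-\theta)}\,\|\one_{\X\setminus Z}h_S\|+C\sqrt\gamma\,\|h_S\|\Bigr).
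\]
Summing over $S$ gives $a_{i+1}\le\sqrt{(1-\theta)/\theta}\,b_i+C(\beta+\sqrt\gamma)$. With \eqref{eq:ba},
\[
b_{i+2}\le\sqrt{\frac{p(1-\theta)}{\theta(1-p)}}\;b_i+C(\beta+\sqrt\gamma).
\]
The square root stays below a constant $\lambda<1$, because $p<\Phi(t)$. Therefore $b_{2i}\le\lambda^i+C(\beta+\sqrt\gamma)$, with $C$ independent of $i$ and $\gamma$. On the other hand, \eqref{eq:small} applied on the sets $S\cup Z_{2i}(S)$ gives $\beta\ge c_1(1-b_{2i})-b_{2i}$. Taking $i$ large and $\gamma$ small proves \eqref{eq:lowdeg}.
\end{proof}

\end{document}
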